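# Narrow Margins Hide in High Dimension: The Optimal Exponent of Unsupervised Halfspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A halfspace can sometimes be learned without labels when the examples near its boundary are missing. Cao and Vempala (2023) proved this for affine images of products of identical, symmetric logconcave distributions from which a slab of mass at least $\varepsilon$ has been deleted. In this paper, we settle the problem for arbitrary logconcave distributions on $\mathbb R^d$. We give an algorithm that recovers the slab to accuracy $\delta$ in time $F(\varepsilon)\,d^{O(\varepsilon^{-2/3})}+\mathrm{poly}(d,1/\varepsilon,1/\delta)$, with no assumption of independence or symmetry. We also prove that statistical query algorithms need complexity $d^{\Omega(\varepsilon^{-2/3})}$, even for products of symmetric factors in which only one factor differs from the rest. The problem is therefore solvable in polynomial time for each fixed margin, and the exponent $\varepsilon^{-2/3}$ is optimal up to a constant factor in the statistical query model. Both bounds come from the same phenomenon: a logconcave density can conceal a gap of width $\varepsilon$ down to the scale $\varepsilon^{1/3}$, and no further.

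## 1 Introduction

Many unsupervised methods assume that classes are separated by a region containing little data. In the simplest case, the boundary is a hyperplane and the examples close to it have been removed. The unlabeled data then determine the classifier. Finding it is harder, because the empty slab is invisible in almost every projection.

Cao and Vempala (2023) found the slab in time polynomial in the dimension $d$ and the inverse deleted mass $1/\varepsilon$. Their analysis requires that, before deletion, the data have independent, identically distributed, symmetric logconcave coordinates in some affine coordinate system, and that the slab is normal to a coordinate. This leaves the general logconcave case open, including uniform distributions on general convex bodies. We therefore ask:

> *How much computation is needed to find a deleted slab when logconcavity is all we know about the data?*

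There are two obstacles. Under Gaussian weight, a polynomial needs degree about $\varepsilon^{-2}$ to resolve an interval of length $\varepsilon$, and exponential tails make matters worse. In addition, the data may have many dependent non-Gaussian directions that are unrelated to the slab.

We avoid the first obstacle by detecting a failure of logconcavity, which is visible at a much coarser scale than the gap. For the second, we show that one random contraction of the cumulant tensors, followed by conditioning steps that add nothing to the exponent of the search, halves the distance to the unknown normal. The exponents of successive halvings decrease geometrically.

We make three contributions.

- We learn the slab for every logconcave distribution in time $F(\varepsilon)d^{O(\varepsilon^{-2/3})}$, plus a fully polynomial term for the final accuracy.
- We prove a statistical query lower bound with the same exponent, with no logarithmic loss. Thus the fully polynomial guarantee of Cao and Vempala does not extend, in this model, to non-identical factors.
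- We identify the source of the exponent. A logconcave law with a gap can match $\Omega(\varepsilon^{-2/3})$ Gaussian moments, but it always has a quantitatively large cumulant of order between $3$ and $O(\varepsilon^{-2/3})$.

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 A Narrow Margin Can Hide: A Random Comb Example

We begin with an example that explains the exponent. From a standard Gaussian on $\mathbb R$, delete intervals of length about $\varepsilon$ centered at the multiples of $1/\omega$. This comb oscillates at frequency $\omega$, so the first $c\,\omega^2$ moments of the remaining distribution barely change.

The comb has many gaps, whereas our problem allows only one. We therefore average over a smoothly distributed $\omega\in[\Omega,2\Omega]$. The central gap survives, since every comb contains it. The other teeth blur into a smooth perturbation with height $O(\varepsilon\Omega)$ and second derivative $O(\varepsilon\Omega^3)$.

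If $\varepsilon\Omega^3$ is small, the curvature of the Gaussian absorbs this perturbation, and the result is a logconcave density with one interval deleted. Taking $\Omega\asymp\varepsilon^{-1/3}$ hides the gap from about $\varepsilon^{-2/3}$ moments. Appendix B.1 makes this construction exact.

## 3 Theoretical Characterization of the Cost of a Narrow Margin

Section 3.1 collects the tools, Section 3.2 defines the problem, and Section 3.3 states the two bounds.

### 3.1 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants. We write $K$ for bounds of the form $\varepsilon^{-O(1)}$ and $B$ for bounds of the form $\exp(\varepsilon^{-O(1)})$. These may change between occurrences, but never depend on $d$ or on the instance. The standard normal density is $\phi$, and $Q|E$ is the law $Q$ conditioned on $E$.

For a tensor $T$, $\|T\|$ is its Hilbert–Schmidt norm, and $T[y_1,\dots,y_l]$ is its contraction in $l$ slots. Inside brackets, $y^l$ means $l$ copies of $y$. A *flattening* is a matrix obtained by dividing the slots into two nonempty groups. If all flattenings have operator norm at most $A$, then $\|T[y]\|\le A|y|$ and $\|T\|^2\le dA^2$. The normalized cumulant tensors $T_k(Q)=\kappa_k(Q)/k!$ are the symmetric tensors defined by
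$$\log\mathbb E_Q\,e^{z\cdot x}=\sum_{k\ge1}T_k(Q)[z^k].$$

**Logconcave distributions.** Marginals and restrictions to convex sets preserve logconcavity. We use two further standard facts (Bobkov, 1999; Lovász and Vempala, 2007).

- **(L1)** A logconcave law on $\mathbb R$ with standard deviation $s$ has $k$-th absolute central moment at most $(Cks)^k$. Its density at $t$ is at most $1/s$, and at least $c/s$ times the smaller of its two tails at $t$.
- **(L2)** An isotropic logconcave density on $\mathbb R^2$ is at most $C$, and is at least $c$ on the disc of radius $1/9$ about the origin.

We also use the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul, Klartag and Lehec, 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026).

- **(KLS)** There is an absolute constant $C_P$ such that $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$ for every isotropic logconcave law and every locally Lipschitz $f\in L^2$.

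**Gaussian matrix series.** Let $\|\cdot\|_{S_p}$ be the Schatten norm, $p\ge2$. For independent standard Gaussians $g_i$, the noncommutative Khintchine inequality (Pisier, 2003, Section 9.8) states that
$$\Big(\mathbb E\Big\|\sum_i g_iA_i\Big\|_{S_p}^p\Big)^{1/p}\le C\sqrt p\,\Big(\Big\|\big(\textstyle\sum_i A_iA_i^\top\big)^{1/2}\Big\|_{S_p}+\Big\|\big(\sum_i A_i^\top A_i\big)^{1/2}\Big\|_{S_p}\Big).\tag{1}$$

**Statistical queries.** A statistical query (SQ) with tolerance $\tau$ specifies a function with values in $[-1,1]$. The answer is any number within $\tau$ of its expectation.

### 3.2 Modeling of the Margin

**Assumption 3.1 (Deleted slab).** Let $\mu$ have a logconcave density on $\mathbb R^d$, $d\ge2$, and let $S=\{x:a\le u\cdot x\le b\}$, where $|u|=1$. The slab $S$ and each of its two sides have $\mu$-mass at least $\varepsilon$. The learner knows $\varepsilon$ and receives unlabeled samples from $P=\mu|S^c$.

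The two sides are the classes, with laws $P_-$ and $P_+$. Classification error is measured under $P$, up to exchanging the labels. By decreasing $\varepsilon$ if necessary, we may assume that it is below a small absolute constant.

The problem is affine invariant. Since $P\le\mu/(2\varepsilon)$, (L1) shows that $\mathrm{poly}(d/\varepsilon)$ samples suffice to find, with probability $0.99$, coordinates in which
$$|\mathbb E_Px|\le1,\qquad\|\operatorname{Cov}P-I\|\le1/10.\tag{2}$$
We work in these coordinates. The laws $\mu,P_-,P_+$ then have means of norm at most $K$ and covariances between $I/K$ and $KI$. Indeed, conditioning $\mu$ on an event of mass $p$ multiplies each directional variance by a factor between $p^2/12$ and $1/p$, where the lower bound follows from the density bound in (L1). Also $|a|,|b|\le K$ by Chebyshev's inequality, and (L1) gives
$$b-a\ \ge\ \mu(S)\sqrt{\operatorname{Var}_\mu(u\cdot x)}\ \ge\ \mu(S)\sqrt{0.9\,\mu(S^c)}\ \ge\ \varepsilon/2.\tag{3}$$

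### 3.3 Matching Lower and Upper Bounds

**Theorem 3.2 (Lower Bound).** *Let $\varepsilon\le c$ and $d\ge\varepsilon^{-2}$. Suppose an SQ algorithm returns a classifier of error at most $1/4$ with probability at least $2/3$ on every instance of Assumption 3.1. Then it uses tolerance below $d^{-c\varepsilon^{-2/3}}$ or makes at least $e^{c\sqrt d}$ queries. This holds even if $P$ is isotropic and $\mu$ is a rotated product of one symmetric logconcave density and $d-1$ standard Gaussians.*

**Theorem 3.3 (Upper Bound).** *Under Assumption 3.1, a randomized algorithm returns, with probability at least $0.9$, a slab $\hat S$ with $\mu(S\triangle\hat S)\le\delta$ whose middle hyperplane has classification error at most $\delta$. The number of samples and arithmetic operations is at most*
$$F(\varepsilon)\,d^{C\varepsilon^{-2/3}}+\mathrm{poly}(d,1/\varepsilon,1/\delta),\qquad F(\varepsilon)=\exp\exp(\varepsilon^{-O(1)}).$$

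**Discussions.** The bounds can be compared within one model. For isotropic input, our algorithm obtains a classifier of error at most $1/4$ using only expectations of monomials of degree $O(\varepsilon^{-2/3})$, multiplied by indicators of slabs or halfspaces. After truncation and rescaling, these are statistical queries of tolerance $B^{-1}d^{-O(\varepsilon^{-2/3})}$. For fixed small $\varepsilon$, the SQ complexity is therefore $d^{\Theta(\varepsilon^{-2/3})}$.

The obstacle is computational. Proposition 5.1 and uniform convergence over slabs show that exhaustive search finds such a classifier from $\mathrm{poly}(d/\varepsilon)$ samples.

## 4 Theoretical Characterization of How to Find the Margin

We enlarge a subspace $V$, of dimension bounded independently of $d$, until it nearly contains $u$. There are $J=\lceil C\log(1/\varepsilon)\rceil$ stages. Stage $j=0,\dots,J-1$ reduces the bound on $\operatorname{dist}(u,V)$ from $2^{-j}$ to $2^{-j-1}$. For a large constant $C_1$, set
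$$R_j=C_1\max\{(2^j\varepsilon)^{-1/3},\ \varepsilon^{-1/10}\},\qquad m=2\lceil R_0^2\rceil.$$
Both $m$ and $\sum_{j<J}R_j^2$ are $O(\varepsilon^{-2/3})$. We abbreviate $T_k=T_k(P)$.

### 4.1 Detecting a Gap

We first show that the example of Section 2 is extremal in one dimension.

**Theorem 4.1.** *There is a constant $C_0$ such that the following holds for $R\ge C_0$. Let $q$ be a logconcave density on $\mathbb R$, and let $I$ be an interval with $R^{-10}\le q(I)<1$ and $|I|\ge C_0R^{-3}$. Let $Y$ have mean zero, variance one and finite moments, and suppose its law is within total variation $R^{-100}$ of $q|I^c$. Then*
$$|\kappa_k(Y)|/k!>R^{2-k}\qquad\text{for some }3\le k\le2\lceil R^2\rceil.$$

Both the order and the size of this cumulant matter. Its order determines the cost of estimation, and its size determines the cost of the search.

### 4.2 Random Contraction

The deletion changes the cumulant tensors by an amount independent of the dimension, as does any further conditioning.

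**Lemma 4.2.** *For $2\le k\le m$ there are symmetric tensors $T_k^0$, whose flattenings have operator norm at most $C^k$, such that $\|T_k(P|E)-T_k^0\|\le B$ for every event $E$ with $P(E)\ge1/K$. In particular,*
$$\|T_k[y]\|\le B|y|,\qquad\|T_k(P|E)-T_k\|\le B.\tag{4}$$

For $\nu>0$, define the Hermite tensor $H_l(\theta)=\mathbb E_g(\theta+i\sqrt\nu\,g)^{\otimes l}$, where $g\sim N(0,I)$.

**Theorem 4.3.** *Let $1\le R\le R_0$ and $\tau_k=(20R)^{2-k}$. Let $\hat T_k$ be symmetric with $\|\hat T_k-T_k\|\le1$. Set $1/\nu=CR^2\log d+B$ with $C$ and $B$ sufficiently large, and draw $\theta\sim N(0,\nu I)$. For each fixed $z$ with $|z|\le1$, with probability at least $\frac14e^{-1/\nu}$,*
$$\big\|\hat T_k[H_{k-2}(\theta)]-\hat T_k[z^{k-2}]\big\|_{\rm op}\le\tau_k\qquad\text{for all }3\le k\le m.$$

Thus, at a cost of $e^Bd^{O(R^2)}$ trials, a random vector can stand in for an unknown one. It is important that the same $\theta$ is used in every slot and at every order. Independent guesses would multiply the exponent by the number of slots.

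### 4.3 Conditioning on a Window

Once part of $u$ is known, conditioning on that part exposes a wider gap in the remaining direction.

**Lemma 4.4.** *There are $h,h'\ge1/K$, depending only on $\varepsilon$, with the following property. Let $u=\alpha e+\sigma n$, where $e,n$ are orthonormal and $\sigma\ge2^{-J}$. There is $s\in[-K,K]$ such that, whenever $|\hat e-e|+|\hat s-s|\le h'$, the window*
$$\hat E=\{x:\hat e\cdot x\in[\hat s,\hat s+h]\}$$
*has $P(\hat E)\ge1/K$, and the law of $n\cdot x$ under $P|\hat E$ is within total variation $R_0^{-100}$ of $q|I^c$. Here $q$ is logconcave and $I$ is an interval with $|I|\ge\varepsilon/(2\sigma)$ and $\varepsilon/4\le q(I)<1$.*

We can now describe stage $j$. Use the parameters of Theorem 4.3 with $R=R_j$, and put $\eta=(20R_0)^{-m}/(3m)$. The integer $N\le B$ is specified in the proof. Each estimate uses a fixed budget of $Bd^{O(m)}$ fresh samples.

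> **Stage $j$.**
>
> 1. For $3\le k\le m$, estimate $T_k$ by $\hat T_k$ to accuracy $\eta$. Draw $\theta\sim N(0,\nu I)$. Add to $V$ the eigenvectors of each $\hat T_k[H_{k-2}(\theta)]$ whose eigenvalues exceed $2\tau_k$ in absolute value.
> 2. Repeat the following $N$ times. Draw $\hat e$, $\hat z$ and $\hat s$ uniformly from the unit sphere of $V$, the unit ball of $V$ and $[-K,K]$, respectively. Estimate the tensors
> $$T_k[\hat z]\quad(3\le k\le m),\qquad T_k(P|\hat E)-T_k\quad(2\le k\le m)\tag{5}$$
> to accuracy $\eta/2$. Contract each estimate, in all slots but one, with a tensor of independent standard Gaussians. Add the resulting vectors to $V$.

**Theorem 4.5.** *Suppose $V\ne\{0\}$ and $\operatorname{dist}(u,V)\le2^{-j}$. Stage $j$ takes time $Bd^{O(m)}$. With probability at least $e^{-B\dim V}d^{-CR_j^2}$, it returns a subspace $V'$ with*
$$\dim V'\le\dim V+B,\qquad\operatorname{dist}(u,V')\le2^{-j-1}.$$

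Step 2 makes many guesses, but their success probabilities do not depend on $d$. Only the single guess in Step 1 contributes a power of $d$.

## 5 Verification and Refinement of Candidates

Repeating the search produces a list that contains a good direction. We need to recognize a useful entry and improve its accuracy. For a unit vector $y$, call $(y,s)$ *$\lambda$-empty* if the slab $\{|y\cdot x-s|\le\varepsilon/8\}$ has $P$-mass at most $\lambda$ and each of its sides has $P$-mass at least $\varepsilon/2$.

**Proposition 5.1.** *Let $\lambda\le\varepsilon^C$, with $C$ sufficiently large.*

*(a) If $|y-u|+|s-(a+b)/2|\le\Delta$, then the points that lie in this slab or are misclassified by $\operatorname{sign}(y\cdot x-s)$ have $P$-mass at most $(K\Delta)^{12}$.*

*(b) Every $\lambda$-empty pair has classification error at most $K\lambda$.*

*(c) Given a halfspace with classification error at most $\lambda$, one can estimate $(u,a,b)$ to accuracy $K\lambda^{1/6}$, up to the symmetry $(u,a,b)\mapsto(-u,-b,-a)$. For failure probability $\beta$, this takes time $\mathrm{poly}(d,1/\varepsilon,1/\lambda,1/\beta)$.*

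Parts (a) and (c) turn a parameter error $\Delta$ into $K\Delta^2$. The search therefore only needs to reach accuracy $\varepsilon^{O(1)}$, whatever the value of $\delta$.

## 6 Conclusion

We have shown that deleting a slab from any logconcave distribution makes the corresponding halfspace learnable without labels, in polynomial time for each fixed margin. The degree of this polynomial is $O(\varepsilon^{-2/3})$, which is optimal for statistical query algorithms. The result concerns the exponent of the dimension. Our prefactor $F(\varepsilon)$ is doubly exponential, and we make no claim that it is optimal.

## References

- K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
- P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
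- S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 1999.
- J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.
- X. Cao and S. Vempala. Contrastive moments: unsupervised halfspace learning in polynomial time. *NeurIPS*, 2023. arXiv:2311.01435.
- S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.
- I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. *FOCS*, 2025.
- I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- N. Goyal and A. Shetty. Non-Gaussian component analysis using entropy methods. *STOC*, 2019.
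- U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Mathematical Journal*, 1993.
- P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv preprint, 2017.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- H. Liu, D. N. Sridharan, D. Steurer and M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- G. Pisier. *Introduction to Operator Space Theory*. Cambridge University Press, 2003.
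- L. Saulis and V. Statulevičius. *Limit Theorems for Large Deviations*. Kluwer, 1991.
- Y. S. Tan and R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. *COLT*, 2018.

## A Related Works

**Unsupervised halfspace learning.** The closest work is Cao and Vempala (2023), whose margin condition we adopt. Their algorithm uses reweighted first and second moments, and is faster than ours on the distributions it covers. Non-Gaussian component analysis (Tan and Vershynin, 2018; Goyal and Shetty, 2019) assumes an independent Gaussian complement to the hidden subspace. Liu et al. (2026) learn a Gaussian truncated to a halfspace. Clustering algorithms for Poincaré mixtures (Kothari and Steinhardt, 2017; Li and Liu, 2022) require the means to be well separated relative to the spread of the components, which need not hold here.

**Cumulants and tensor methods.** Iterating the Poincaré inequality on polynomials appears in those clustering papers. Appell polynomials and dimension-free cumulant bounds are central to the proofs of (KLS) cited above, and Lemma 4.2 is a consequence of (KLS) in the same spirit. Random contraction under bounds on flattenings is due to Ma, Shi and Steurer (2016). Iteration of (1) goes back to Haagerup and Pisier (1993), and our Gaussian shift is the one used to prove the dual Sudakov inequality (Ledoux and Talagrand, 1991). Growing a subspace through conditional moments is used in supervised learning by Chen, Klivans and Meka (2021) and Diakonikolas et al. (2025). The first step in the proof of Theorem 4.1 is a Cramér-type estimate (Saulis and Statulevičius, 1991).

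**Lower bounds.** The passage from matching moments to SQ hardness follows Diakonikolas, Kane and Stewart (2017). Periodic hidden directions appear in Bruna et al. (2021), and mixtures over periods appear in Diakonikolas et al. (2022). Our construction must also be logconcave once its single gap is filled, and this requirement determines the exponent.

## B Proofs

### B.1 Proofs Related to Section 3.3

We prove the lower bound here. The upper bound is assembled at the end of Appendix B.3.

**Proof of Theorem 3.2.**

*Step 1: the averaged comb.* Let $\Omega=(c_0/\varepsilon)^{1/3}$ for a small constant $c_0$. By decreasing the constant in the theorem, we may assume that $\Omega$ is large. Let $\omega/\Omega$ have a fixed smooth density $\varrho$ supported in $[1,2]$. Put $I=[-2\varepsilon,2\varepsilon]$ and $\mathcal C_\omega=\omega^{-1}\mathbb Z+I$. The teeth are disjoint, so $\Pr(t\in\mathcal C_\omega)=\mathbf 1_I(t)+G(t)$, where
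$$G(t)=\int_{t-2\varepsilon}^{t+2\varepsilon}\Omega D(\Omega s)\,ds,\qquad D(s)=\sum_{j\ge1}\frac j{s^2}\,\varrho\Big(\frac j{|s|}\Big).$$
The function $D$ vanishes on $(-1/2,1/2)$. For $|s|\ge1/4$, Poisson summation gives
$$D(s)=\sum_{l\in\mathbb Z}\int x\varrho(x)e^{2\pi ilsx}\,dx.$$
The Fourier transform of $x\varrho(x)$ is a Schwartz function, so $D,D',D''$ are bounded. Hence $G=0$ on $I$, and $|G^{(i)}|\le C\varepsilon\Omega^{1+i}\le Cc_0$ for $i=0,1,2$.

*Step 2: approximate moments.* Put $Z=1-4\varepsilon\,\mathbb E\omega$ and $A_0=\phi\,(1-\mathbf 1_I-G)/Z$. Let $\ell=\lfloor c\Omega^2\rfloor$. For $0\le j\le\ell$ and $|\xi|\ge2\pi\Omega$, shifting the Gaussian integral gives
$$\Big|\int(t/\sqrt\ell)^je^{i\xi t}\phi(t)\,dt\Big|\le e^{-\xi^2/2}\big(1+|\xi|/\sqrt\ell\big)^\ell\le e^{-\xi^2/4}.$$
The Fourier series of $\mathbf 1_{\mathcal C_\omega}$ has constant term $4\varepsilon\omega$, frequencies $2\pi l\omega$, and coefficients bounded by one. Therefore the moment errors $e_j=\int(t/\sqrt\ell)^j(A_0-\phi)$ satisfy $|e_j|\le e^{-\Omega^2}$. They vanish for odd $j$.

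*Step 3: exact moments.* Fix an even smooth function $\chi\ge0$, supported in $\{1\le|s|\le2\}$, with $\chi\ge1$ on $[5/4,7/4]$. Expansion in the Legendre polynomials of that interval shows that the matrix $(\int\chi(s)s^{i+j}ds)_{0\le i,j\le\ell}$ has least eigenvalue at least $C^{-\ell}$. So there is an even polynomial $Q$ of degree at most $\ell$, with coefficients bounded by $C^\ell e^{-\Omega^2}$, such that $\int\chi Q\,s^j\,ds=-e_j$ for all $j\le\ell$.

Set $r(t)=\ell^{-1/2}(\chi Q)(t/\sqrt\ell)$. This function vanishes on $I$. The function $r/\phi$ and its first two derivatives are bounded by $C^\ell e^{-\Omega^2}$, which is at most $c_0$ if the constant in $\ell$ is small. Hence $A=A_0+r$ is an even density with $0\le A\le2\phi$ that matches the first $\ell$ Gaussian moments exactly. Moreover, $A=q|I^c$, where
$$q\propto\phi\cdot(1-G+Zr/\phi).$$
Our derivative bounds give $(-\log q)''\in[1/2,3/2]$. Also $q(I)\ge\varepsilon$, and each side of $I$ has mass at least $1/3$. The law with marginal $q$ along $u$ and independent standard Gaussians on $u^\perp$ therefore satisfies Assumption 3.1. Its observed law $P_u$ is isotropic.

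*Step 4: queries.* A random choice gives a set $\mathcal U$ of $e^{c\sqrt d}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. In $L^2(N(0,I))$, the functions $L_u(x)=(A/\phi)(u\cdot x)-1$ have norm at most one. Their Hermite expansions start above degree $\ell$, so $|\langle L_u,L_{u'}\rangle|\le d^{-\ell/4}$ for $u\ne u'$.

Let $\tau^2=2d^{-\ell/4}$. Suppose a query $f$ has $|\langle f,L_u\rangle|>\tau$ for $M$ vectors $u\in\mathcal U$. Summing with signs and applying Cauchy–Schwarz gives $M^2\tau^2\le M+M^2\tau^2/2$, so $M\le d^{\ell/4}$. Thus, at tolerance at least $\tau$, the Gaussian expectation is a valid answer for all but $d^{\ell/4}$ instances.

Apply the same argument to the odd functions $\operatorname{sign}(u\cdot x)(A/\phi)(u\cdot x)$, which have squared norms at most $4$ and correlations at most $4d^{-1/4}$. It shows that a fixed classifier has error at most $1/4$ on at most $32$ instances.

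Now answer every query with its Gaussian expectation whenever that is valid, and average over $u\in\mathcal U$. A successful algorithm with $n_q$ queries of tolerance at least $\tau$ must satisfy $n_qd^{\ell/4}+32\ge\frac23|\mathcal U|$. Since $\ell\asymp\varepsilon^{-2/3}\le d^{1/3}$, the theorem follows. ∎

### B.2 Proofs Related to Section 4

**Proof of Theorem 4.1.** Suppose that $|\kappa_k(Y)|/k!\le R^{2-k}$ for all $3\le k\le M=2\lceil R^2\rceil$. We show that, for large $R$, this forces $|I|\le CR^{-3}$ with $C$ independent of $C_0$. Put
$$f=q/q(I^c),\qquad p=f\mathbf 1_{I^c},\qquad L=6\sqrt{\log R}.$$
Then $\phi(L)\asymp R^{-18}$. All $o(1)$ terms are uniform as $R\to\infty$.

*Step 1: at low frequencies, $p$ is close to Gaussian.* Let
$$\Phi(z)=\exp\big(z^2/2+\Delta(z)\big),\qquad\Delta(z)=\sum_{k=3}^M\kappa_k(Y)z^k/k!.$$
For $|z|\le R/8$,
$$|\Delta(z)|\le\frac{8|z|^3}{7R}\le\frac{|z|^2}7.\tag{6}$$
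By Cauchy's estimate, the $j$-th Taylor coefficient of $\Phi$ is at most $e^{R^2/64}(8/R)^j$ in absolute value. For $j\le M$, it equals $\mathbb EY^j/j!$. Since $M$ is even, Taylor's theorem gives
$$|\mathbb Ee^{i\xi Y}-\Phi(i\xi)|\le3e^{R^2/64}2^{-M}\le R^{-100}\qquad(|\xi|\le R/16).$$
Define $g(t)=\frac1{2\pi}\int_{-R/16}^{R/16}\Phi(i\xi)e^{-i\xi t}d\xi$. If $\psi$ is a Schwartz function with Fourier support in $[-R/16,R/16]$, then the last bound and the total variation assumption give
$$\Big|\int\psi p-\int\psi g\Big|\le R^{-99}\|\psi\|_1.\tag{7}$$

By (6), $g,g',g''$ are bounded by an absolute constant. For $|t|\le L+1$, move the contour to $z=t+i\xi$. The horizontal segments contribute $O(e^{-cR^2})$. On the vertical segment,
$$\Phi(z)e^{-zt}=e^{-t^2/2}\,e^{-\xi^2/2+\Delta(z)}.$$
Here $\Delta(z)=o(1)$ for $|\xi|\le R^{1/4}$, and $|\Delta(z)|\le\xi^2/4$ for the remaining $\xi$. The same calculation applies with an extra factor $(t_0-z)^2$. Writing $\partial$ for differentiation, we obtain
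$$g(t)=(1+o(1))\phi(t),\qquad|(\partial+t_0)^2g(t)|\le C\phi(t)\quad\text{if }|t-t_0|\le1.\tag{8}$$

*Step 2: local masses.* Fix a real even Schwartz function $\vartheta$ with compact Fourier support and $\vartheta(0)=1$. For a large constant $A$, put
$$\psi_-(s)=(1-s^2)\vartheta(As)^2,\qquad\psi_+(s)=\vartheta(s/A)^2,\qquad\psi_0(s)=s^2\vartheta(s/A)^2.$$
Then $\psi_-\le C\mathbf 1_{[-1,1]}$, $\int\psi_->0$ and $\psi_+\ge\frac12\mathbf 1_{[-1,1]}$. Also $\psi_0\ge0$ everywhere and $\psi_0''\ge1$ on $[-1,1]$.

Let $w=C/R$, with $C$ large enough that (7) applies to $\psi^t(y)=w^{-1}\psi((y-t)/w)$ for each of these three functions. Outside $|y-t|\le R^{-1/2}$, the function $\psi^t$ and its first two derivatives are smaller than any fixed power of $1/R$, both uniformly and in $L^1$. Inside this range, $\phi(y)=(1+o(1))\phi(t)$ if $|t|\le L$. So (7) and (8) give $\int\psi^tp=\phi(t)(\int\psi+o(1))$. Applying this to $\psi_-$ and $\psi_+$ yields
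$$cw\,\phi(t)\le\int_{t-w}^{t+w}p\le Cw\,\phi(t)\qquad(|t|\le L).\tag{9}$$
In particular, $I$ contains none of these intervals.

*Step 3: $f$ is comparable to $\phi$.* Every interval in (9) contains a point where $f\ge c\phi(t)$. By logconcavity, $f\ge c\phi$ on $[-L+1,L-1]$.

Let $U=\log(f/\phi)$. For each $t$, the function $s\mapsto U(t+s)-s^2/2$ is concave. If $|t|\le L-2$ and $U(t)\ge0$, it follows that $U\ge U(t)/2-C$ on $[t-\frac12,t+\frac12]$. This range contains an interval of length $2w$ disjoint from $I$, so (9) gives $U(t)\le C$. Thus $|U|\le C$ on $[-L+2,L-2]$. By concavity, its one-sided derivatives satisfy $|U'|\le C$ on $[-L+3,L-3]$.

Consequently, $\log f$ decreases at rate at least one as we move outward from $[-L+5,L-5]$. The integral of $f$ outside that range is at most $C\phi(L-5)<R^{-10}$. Hence $I$ meets that range, and Step 2 gives $|I|\le2w$. Its midpoint $t_0$ satisfies $|t_0|\le L-4$, and $\int f\le2$.

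*Step 4: the gap violates logconcavity.* On $[t_0-1,t_0+1]$, in the sense of distributions,
$$(\partial+t_0)^2f=f\cdot\Big[(\log f)''+\big((\log f)'+t_0\big)^2\Big]\le Cf.$$
Let $\Psi=(\partial-t_0)^2\psi_0^{t_0}$. Multiply $\psi_0^{t_0}$ by a smooth cutoff that is supported in this interval and equals one on its middle half. This changes $\int\Psi f$ by less than any fixed power of $1/R$. Since $\psi_0\ge0$, integration by parts gives $\int\Psi f\le C\phi(t_0)$.

On the other hand, $\|\Psi\|_1\le CR^2$. By (7), (8) and integration by parts, $\int\Psi p\ge-C\phi(t_0)$. Finally, $wL=o(1)$ implies $\Psi\ge w^{-3}/2$ on $I$. Therefore
$$c\,|I|\,w^{-3}\phi(t_0)\le\int_I\Psi f=\int\Psi f-\int\Psi p\le C\phi(t_0).$$
This gives $|I|\le CR^{-3}$, a contradiction when $C_0$ is large. ∎

**Proof of Lemma 4.2.** Let $W=(\operatorname{Cov}\mu)^{1/2}$. Let $\mu_0$ be the law of $W^{-1}(x-\mathbb E_\mu x)$ under $\mu$, let $\Lambda$ be its cumulant generating function, and set $T_k^0=T_k(\mu_0)$. Define the symmetric Appell tensors $A_j(x)$ by
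$$e^{z\cdot x-\Lambda(z)}=\sum_{j\ge0}A_j(x)[z^j].$$
Then $A_0=1$ and $\mathbb E_{\mu_0}A_j=0$ for $j\ge1$. For symmetric $T$, we have $\nabla\langle T,A_j\rangle=T[A_{j-1}]$. Induction using (KLS) gives
$$\mathbb E_{\mu_0}\langle T,A_j\rangle^2\le C_P^{\,j}\|T\|^2.\tag{10}$$

*Flattenings.* By (10), the matrix $G_{ij}=\mathbb E_{\mu_0}(A_i\otimes A_j)$ has operator norm at most $C_P^{(i+j)/2}$. As power series,
$$\Lambda(z+z')-\Lambda(z)-\Lambda(z')=\log\Big(1+\sum_{i,j\ge1}G_{ij}[z^i,z'^{\,j}]\Big).$$
Compare the terms of bidegree $(i,j)$ with $i+j=k$. The left side gives $\binom ki$ times a flattening of $T_k^0$. The right side gives at most $2^k$ tensor products of the matrices $G_{i'j'}$, with coefficients at most one in absolute value, symmetrized on each side. Operator norms multiply under tensor products and do not increase under symmetrization. So the flattening has norm at most $(2\sqrt{C_P})^k$.

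*Conditioning.* Let $Q$ be $\mu_0$ conditioned on an event of mass $p$. By (10) and Cauchy–Schwarz, $\|\mathbb E_QA_j\|\le C_P^{j/2}/\sqrt p$. The cumulant generating function of $Q$ is
$$\Lambda(z)+\log\Big(1+\sum_{j\ge1}\mathbb E_QA_j[z^j]\Big).$$
Expanding the logarithm gives
$$\|T_k(Q)-T_k^0\|\le\big(2\sqrt{C_P/p}\big)^k.\tag{11}$$
The law $P|E$ is such a conditioning of $\mu$, with $p\ge2\varepsilon P(E)$.

*Change of coordinates.* Returning to the coordinates (2) applies $W$ in each slot, and $\|W\|_{\rm op}\le K$. The case $k=2$ of (11) gives $\|\operatorname{Cov}P-W^2\|\le K$. Hence $\|W-I\|\le\|W^2-I\|\le K$. Applying $W-I$ in one slot of $T_k^0$ produces a tensor of norm at most $C^k\|W-I\|$, by the flattening bound. Telescoping over the slots shows that $\|W^{\otimes k}T_k^0-T_k^0\|\le K^k$. Together with (11) and $k\le m$, this proves the lemma. ∎

**Proof of Theorem 4.3.** First suppose that $\theta=z+\sqrt\nu\,g$ with $g\sim N(0,I)$. Let $l=k-2$, and let $\mathrm{He}_i$ denote the Hermite tensor of variance one. The binomial formula gives
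$$\hat T_k[H_l(\theta)]-\hat T_k[z^l]=\sum_{i=1}^l\binom li\nu^{i/2}\,\hat T_k[z^{l-i},\mathrm{He}_i(g)].$$
Every tensor $T$ satisfies $\mathbb E\|T[\mathrm{He}_i(g)]\|^2\le i!\,\|T\|^2$. By Lemma 4.2, $\|\hat T_k[z^{l-i}]\|\le B$ for $i<l$, and $\|\hat T_k-T_k^0\|\le B$. So the sum equals $\nu^{l/2}T_k^0[\mathrm{He}_l(g)]$ plus a term of expected norm at most $B\sqrt\nu$, where this $B$ does not depend on $\nu$.

Let $g_1,\dots,g_l$ be independent standard Gaussian vectors, and realize $g$ as $l^{-1/2}\sum_ig_i$. For symmetric $T$,
$$T[\mathrm{He}_l(g)]=l^{l/2}\,\mathbb E\big(T[g_1,\dots,g_l]\mid g\big).$$
Apply (1) successively to $g_l,\dots,g_1$. Each application assigns one more slot to the rows or to the columns, so the final bound is a sum over $2^l$ flattenings. Each flattening of $T_k^0$ has operator norm at most $C^k$ and squared Hilbert–Schmidt norm at most $dC^{2k}$. Its $S_p$ norm is therefore at most $C^kd^{1/p}$. Take $p=2+(\log d)/l$ and use $k\le3l$. By Jensen's inequality,
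$$\nu^{l/2}\,\mathbb E\|T_k^0[\mathrm{He}_l(g)]\|_{\rm op}\le(C\nu lp)^{l/2}d^{1/p}\le\big(C'\nu(m+\log d)\big)^{l/2}\le8^{-l}\tau_k.$$
The last step holds by the choice of $\nu$.

Taking the term $B$ in $1/\nu$ large enough, the expected sum over $k$ of the errors divided by $\tau_k$ is at most $1/2$. The desired event thus has probability at least $1/2$ under $N(z,\nu I)$. The likelihood ratio of this law with respect to $N(0,\nu I)$ has second moment $e^{|z|^2/\nu}$. By Cauchy–Schwarz, the event has probability at least $\frac14e^{-1/\nu}$ under $N(0,\nu I)$. ∎

**Proof of Lemma 4.4.** Until $h\le1$ is chosen, no bound $K$ depends on it. Let $E_s=\{e\cdot x\in[s,s+h]\}$. The function $s\mapsto\mu(E_s)/h$ is a logconcave probability density with second moment at most $K$. By Chebyshev's inequality, for a suitable $M\le K$ the interval
$$\mathcal G=\{s\in[-M,M]:\mu(E_s)/h\ge\varepsilon/(8M)\}$$
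has mass at least $1-\varepsilon/2$ under this density.

The function $\pi(s)=\mu(S\mid E_s)$ is continuous on $\mathcal G$. Its average under the same density is $\mu(S)\in[\varepsilon,1-2\varepsilon]$. So on $\mathcal G$ it takes a value at least $\varepsilon/2$ and a value at most $1-\varepsilon$. We can therefore fix $s\in\mathcal G$ with $\pi(s)\in[\varepsilon/2,1-\varepsilon]$.

Let $q$ be the density of $n\cdot x$ under $\mu|E_s$. It is logconcave. By (L2), the joint density of $(e\cdot x,n\cdot x)$ is at most $K$, so $q\le K$. Put $I=\{y:\alpha s+\sigma y\in[a,b]\}$. By (3), $|I|\ge\varepsilon/(2\sigma)$.

On $E_s$, the events $x\in S$ and $n\cdot x\in I$ can differ only when $n\cdot x$ is within $h/\sigma$ of an endpoint of $I$. This has conditional probability at most $Kh$. Since $1-\pi(s)\ge\varepsilon$, the law of $n\cdot x$ under $P|E_s$ is within total variation $Kh$ of $q|I^c$. Choose $h$ to be a sufficiently high power of $\varepsilon$. Then $\varepsilon/4\le q(I)<1$, the distance is at most $R_0^{-100}/2$, and $P(E_s)\ge1/K$.

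Finally, for a unit vector $y$, Markov's inequality and (L1) give
$$\mu\big(\{y\cdot x>t\}\triangle\{y'\cdot x>t'\}\big)\le K\sqrt{|y-y'|+|t-t'|}.\tag{12}$$
So $P(E_s\triangle\hat E)\le K\sqrt{h'}$. Choosing $h'$ to be a still higher power of $\varepsilon$ completes the proof. ∎

**Proof of Theorem 4.5.** By (L1), monomials of degree at most $2m$ have absolute expectation at most $B$ under $P$, and also under $P|\hat E$ when $P(\hat E)\ge1/K$. Cumulant entries are polynomials in the moments, with Lipschitz constant at most $B$ on the relevant range. By Chebyshev's inequality, $Bd^{O(m)}$ samples make each batch of plug-in estimates accurate with probability at least $1/2$. All other operations also take time $Bd^{O(m)}$. We condition on accurate estimates as they are made.

*Step 1 of the stage.* Let $z=2^j(u-\Pi_Vu)$, where $\Pi_V$ is the projection onto the input subspace. Then $|z|\le1$. Condition on the event of Theorem 4.3, which has probability at least $e^{-B}d^{-CR_j^2}$. By Weyl's inequality and (4), the number of added vectors is at most $\sum_k\|\hat T_k[z^{k-2}]\|^2/\tau_k^2\le B$. Every unit vector $n$ orthogonal to them satisfies
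$$|T_k[z^{k-2},n,n]|\le3\tau_k+\eta\le4\tau_k\qquad(3\le k\le m).\tag{13}$$

*Step 2 of the stage.* Consider an iteration in which the current subspace $V$ still has $\sigma=\operatorname{dist}(u,V)>2^{-j-1}$. Write
$$u=\alpha e+\sigma n,\qquad z=z'+\rho n,$$
where $e\in V$ and $n\perp V$ are unit vectors and $z'\in V$. Then $|z'|\le1$ and $\rho=2^j\sigma\in(1/2,1]$.

With probability at least $B^{-\dim V}$, the pair $(\hat e,\hat s)$ satisfies the condition of Lemma 4.4, and $\hat z$ is close enough to $z'$ that $\|T_k[\hat z-z']\|\le\eta$ for all $k$. We claim that, in this case, some tensor $M$ in (5) has $\|M[n]\|\ge\eta$.

Suppose not. Then $\|T_k[z',n]\|\le2\eta$. Replacing the copies of $z$ in (13) by $\rho n$, one at a time, gives
$$\rho^{k-2}|T_k[n^k]|\le4\tau_k+2k\eta.$$
The second family in (5) now yields
$$|T_k(P|\hat E)[n^k]|\le2^{k-2}(4\tau_k+2k\eta)+\eta\le5\cdot2^{k-2}\tau_k.$$
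Its member with $k=2$, together with (2), shows that $n\cdot x$ has variance in $[0.8,1.2]$ under $P|\hat E$. Let $Y$ be this variable, standardized. Since $0.8^{-k/2}\le1.4^{k-2}$ for $k\ge3$,
$$|\kappa_k(Y)|/k!\le14^{k-2}\tau_k\le R_j^{2-k}\qquad(3\le k\le m).$$
After the same standardization, the interval in Lemma 4.4 has length at least $2^j\varepsilon/3\ge C_0R_j^{-3}$ and mass at least $\varepsilon/4\ge R_j^{-10}$. This contradicts Theorem 4.1 and proves the claim.

By (4), the estimate $\hat M$ has $\|\hat M\|\le B$, and it has $\|\hat M[n]\|\ge\eta/2$. Its Gaussian contraction $y$ satisfies $\mathbb E|y|^2\le B^2$, while $y\cdot n$ is Gaussian with standard deviation at least $\eta/2$. With probability at least $1/2$, therefore, $|y\cdot n|\ge\zeta|y|$, where $\zeta=\eta/(40B)$. Adding $y$ to $V$ multiplies $\sigma^2$ by at most $1-\zeta^2$.

Take $N=\lceil2/\zeta^2\rceil$, which is independent of $\dim V$. If every required guess succeeds, the distance falls to at most $2^{-j-1}$ within $N$ iterations. At most $2mN$ vectors are added. Multiplying the conditional success probabilities proves the theorem. ∎

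### B.3 Proofs Related to Section 5

**Proof of Proposition 5.1.**

(a) By (3), $|u\cdot x-(a+b)/2|\ge\varepsilon/4$ on the support of $P$. At each point in question, $y\cdot x-s$ and $u\cdot x-(a+b)/2$ differ by at least $\varepsilon/8$. The twelfth moment of this difference is at most $(K\Delta)^{12}$ by (L1). Markov's inequality gives the claim.

(b) Each class is logconcave and gives the slab mass at most $\lambda/\varepsilon$. Integrating the lower density bound of (L1) across the slab shows that each class has mass at most $K\lambda$ on one of the two sides. Both sides have $P$-mass at least $\varepsilon/2$, so the classes are concentrated on opposite sides.

(c) Orient $u$ to agree with the classifier, and let $Q_\pm$ be $P$ conditioned on the predicted label. Then $Q_\pm$ is within total variation $K\lambda$ of $P_\pm$, and all these laws have directional second moments at most $K$. Let $\bar x_\pm$ be the means of $P_\pm$, and let $\hat x_\pm$ be the empirical means of $Q_\pm$.

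By Cauchy–Schwarz, a polynomial sample gives $|\hat x_\pm-\bar x_\pm|\le K\sqrt\lambda$. Together with the Rademacher contraction inequality, the same argument shows that the empirical $Q_+$-mean of $(t-z\cdot x)_+$ is within $K\sqrt\lambda$ of its $P_+$-mean, uniformly over $|z|,|t|\le K$.

Over affine functions $\ell(x)=z\cdot x-t$ in this range, solve the convex program
$$\min\ \ell(\hat x_+)\quad\text{subject to}\quad z\cdot(\hat x_+-\hat x_-)=1,\qquad\hat{\mathbb E}_{Q_+}(-\ell)_+\le K\sqrt\lambda.$$
The function $\ell^*(x)=(u\cdot x-b)/(u\cdot(\hat x_+-\hat x_-))$ is feasible, since its denominator is at least $\varepsilon/4$ and it is nonnegative on the support of $P_+$.

Let $x_0=\bar x_+-\alpha(\bar x_+-\bar x_-)$ be the point of the segment $[\bar x_-,\bar x_+]$ with $u\cdot x_0=b$. Every feasible $\ell$ satisfies $|\ell(x_0)-\ell(\hat x_+)+\alpha|\le K\sqrt\lambda$. Since $\ell^*(x_0)=0$, the minimizer satisfies
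$$\ell(x_0)\le K\sqrt\lambda,\qquad\mathbb E_{P_+}(-\ell)_+\le K\sqrt\lambda,\qquad1/K\le|z|\le K.$$

Project onto a plane containing $u$ and $z$. By (L2), applied to $P_\pm$, the marginal density of $\mu$ is at least $1/K$ on discs of radius $r=1/K$ about the projections of $\bar x_\pm$. By logconcavity, the same holds about the projection of $x_0$. On the half-disc $\mathcal H=\{y:|y|\le r,\ u\cdot y>0\}$ in this plane, we therefore have
$$\int_{\mathcal H}\big(-\ell(x_0)-z\cdot y\big)_+\,dy\le K\sqrt\lambda.\tag{14}$$
Let $\gamma$ be the angle between $z$ and $u$. By (14) and the upper bound on $\ell(x_0)$,
$$\tfrac13|z|r^3(1-\cos\gamma)=\int_{\mathcal H}(-z\cdot y)_+\,dy\le K\sqrt\lambda.$$
Hence $\gamma\le K\lambda^{1/4}$.

If $\ell(x_0)=-s<0$, the integrand in (14) is at least $s/2$ for $|y|\le\min\{r,s/(2|z|)\}$. This gives $s\le K\lambda^{1/6}$. Thus $(z/|z|,t/|z|)$ is within $K\lambda^{1/6}$ of $(u,b)$. Exchanging the two classes estimates $a$. ∎

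**Proof of Theorem 3.3.** Put the data in position (2). By Proposition 5.1(a) and (c), parameter error at most $\Delta$ can be improved to $K\Delta^2\le\Delta/2$ whenever $\Delta\le\Delta_0$, where $\Delta_0$ is a fixed power of $\varepsilon$. Choose a power $\lambda_0$ of $\varepsilon$ so small that, by parts (b) and (c), any $\lambda_0$-empty pair gives parameter error at most $\Delta_0$. Then choose $J=O(\log(1/\varepsilon))$ so that the bound in part (a) is at most $\lambda_0/2$ for $\Delta=4\cdot2^{-J}$.

One run of the search starts from an arbitrary line $V$ and performs stages $0,\dots,J-1$. It outputs a uniform unit vector $y\in V$ and a uniform $s\in[-K,K]$. By Theorem 4.5, the run achieves $|y-u|+|s-(a+b)/2|\le4\cdot2^{-J}$ with probability at least
$$e^{-B}\,d^{-C\sum_{j<J}R_j^2}\ \ge\ e^{-B}\,d^{-C'\varepsilon^{-2/3}}.$$
Each run takes time $Bd^{O(m)}=Bd^{O(\varepsilon^{-2/3})}$. After $e^Bd^{O(\varepsilon^{-2/3})}$ independent runs, the list contains such a pair with probability $0.99$.

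For every pair on the list, estimate the masses of its slab and of both sides to within $\lambda_0/4$. Accept a pair if the estimated slab mass is at most $3\lambda_0/4$ and both estimated side masses are at least $3\varepsilon/4$. By Hoeffding's inequality and a union bound, with probability $0.99$ the good pair is accepted and every accepted pair is $\lambda_0$-empty.

Apply Proposition 5.1(c) to any accepted pair. Then halve the parameter error $O(\log(1/(\varepsilon\delta)))$ times, with total failure probability $0.01$, until it is at most $(\varepsilon\delta)^C$. This takes time $\mathrm{poly}(d,1/\varepsilon,1/\delta)$. Inequality (12) gives $\mu(S\triangle\hat S)\le\delta$, and Proposition 5.1(a) gives classification error at most $\delta$. ∎
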